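\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,bbm}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\vlam}{\boldsymbol{\lambda}}
\newcommand{\eb}{{\bar e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Stability Proof for MaxWeight Routing in Blockchain Based Payment Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Varma and Maguluri modeled a payment channel network as a network of two-sided queues with i.i.d.\ demands of finite variance. Their main theorem says that, for every demand rate in the capacity region, a MaxWeight routing algorithm is stable with an on-chain rebalancing rate of $O(\delta)$ and a mean backlog of $O(1/\delta^2)$.

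We give a short proof of these conclusions. The routing weights define a symmetric bilinear form, and the symmetry reduces the drift computation to one factorization. Neither linear programming duality nor the Foster--Lyapunov and moment bound theorems are needed. We also show by example that the original statement needs two corrections. Its explicit backlog bound is false in general, and we prove that it holds once the variance of the total demand is replaced by its second moment. Moreover, with restricted path sets the queue length chain can be reducible. We prove that it always enters a positive recurrent class, which gives the original conclusion whenever it is irreducible.
\end{abstract}

\section{Introduction}
A payment channel lets two agents pay each other without recording each payment on a Blockchain. In a network of channels, such as the Lightning network \cite{lightning}, payments can also be relayed along paths. A channel can only sustain traffic that is equal in its two directions, and any surplus must eventually be settled on the Blockchain. This is called on-chain rebalancing, and it is costly. A routing algorithm should therefore keep the backlog of requests small while rebalancing rarely.

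Varma and Maguluri \cite{vm} proposed such an algorithm. It sends each request along a path of least weight, where the weight of an edge combines the imbalance and the load of its channel. It also clears one unit on-chain, with probability $\delta$, from each long queue. Their main result \cite[Theorem 1]{vm} asserts positive recurrence throughout the capacity region, a rebalancing rate of $O(\delta)$, and an explicit $O(1/\delta^2)$ bound on the mean backlog.

The proof in \cite{vm} expands the drifts of two Lyapunov functions separately and bounds the routing term through the dual of a linear program. It then examines cases, constructs a finite set for the Foster--Lyapunov theorem, applies a moment bound theorem, and estimates two families of quadratic terms. In this paper we show that most of these steps can be dropped.

The idea is the following. The weights are a linear function $\mathbf{w}(\bq)$ of the queue lengths, and the matrix of this function is symmetric. So we may apply $\mathbf{w}$ to the \emph{increment} of the queues in place of the queues themselves. The algorithm does at least as well as a static routing, and both that routing and the service are equal in the two directions of each channel. The weight of the resulting increment is then bounded by a polynomial in two indicator variables, whose main part factors.

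\textbf{Main Contributions:} We work in the model of \cite{vm}.
\begin{enumerate}
\item We give a short proof of stability, of the rebalancing rate and of an explicit backlog bound (Theorem~\ref{thm}). It covers the whole capacity region, including its boundary, and all the parameter values allowed in \cite{vm}.
\item We do not prove the inequality printed in \cite[Theorem 1]{vm} in general, because it is false (Proposition~\ref{prop:bound}). Its derivation contains an invalid variance estimate. Our bound implies the printed one whenever that estimate holds, and it has the same order in $\delta$ in all cases.
\item We do not use irreducibility, which is asserted in \cite{vm} ahead of the theorem but can fail for restricted path sets (Proposition~\ref{prop:red}). Whenever it holds, our stability statement is ordinary positive recurrence.
\end{enumerate}

\textbf{Notation:} Bold letters are vectors, $\mathbb{Z}_+$ is the set of nonnegative integers, and $\mathbbm{1}$ is an indicator. Sums over $e$ run over all directed edges, and sums over $ij$ run over ordered pairs of distinct agents. We write $\Ex_{\bq}$ for expectation given that the current state is $\bq$. The time index is dropped when only one slot is involved.

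\section{Related Work}
We discuss earlier work on payment networks, and then the sources of the techniques that we use.

Spider \cite{spider} studies balanced routing in a fluid model. The Celer network \cite{celer} uses a backpressure algorithm in a different queueing model, and its analysis compares that algorithm with an oracle that knows the demand rates. Sankagiri and Hajek \cite{sh} prove convergence of a price based protocol under deterministic elastic demand. The closest work is \cite{vm}, and we know of no other proof of its main theorem. The model, the algorithm and, up to a constant factor, the Lyapunov function used here are all from \cite{vm}. Essentially the same drift inequality is also reached there, by a longer route. Our comments on \cite{vm} refer to its arXiv version.

MaxWeight algorithms and their quadratic drift analysis are due to Tassiulas and Ephremides \cite{te}, from whom we also take the notion of stability for reducible chains. Weights given by a symmetric positive definite matrix appear in the projective cone scheduling of Ross and Bambos \cite{rb}, and weights given by the gradient of a Lyapunov function are studied by Meyn \cite{meyn}. Comparing with a static randomized policy and summing the drift over time are standard devices; see Neely \cite{neely}.

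\section{Model and Definitions}
This section recalls the setting of \cite{vm} and fixes the meaning of stability.

\subsection{The Model}
The network is a finite connected directed graph $G(V,E)$. Each edge $e=(u,v)$ has a reverse edge $\eb=(v,u)$, and the two form a channel of capacity $c_e=c_\eb\geq1$. All amounts, including capacities, are integers, so that the state space is $\mathbb{Z}_+^{E}$ as in \cite{vm}. The largest and smallest capacities are $c_{\max}$ and $c_{\min}$.

For each pair $i\neq j$ we are given a nonempty set $P_{ij}$ of valid paths from $i$ to $j$, none of which repeats an edge. Let $L\leq|E|$ be the largest number of edges in a valid path. The demand from $i$ to $j$ in slot $t$ is $a_{ij}(t)\in\mathbb{Z}_+$. Demands are i.i.d.\ over time and independent across pairs, with means $\lambda_{ij}$ and finite variances $\sigma_{ij}^2$. The total demand in a slot, its mean and its variance are
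\[
A=\sum_{ij}a_{ij},\qquad \Lambda=\sum_{ij}\lambda_{ij},\qquad \sigma^2=\sum_{ij}\sigma_{ij}^2 .
\]

Each edge has a queue of length $q_e$. A request that is routed on a path is added to every queue on that path. Let $y_e$ be the total amount added to $q_e$ in a slot, so that
\begin{equation}\label{eq:y}
0\leq y_e\leq A,\qquad \sum_e y_e\leq LA .
\end{equation}
Each channel serves the amount
\begin{equation}\label{eq:s}
s_e=s_\eb=\min\{q_e,q_\eb,c_e\}
\end{equation}
in both directions, and a further amount $r_e$ is cleared by on-chain rebalancing. Thus
\[
\bq(t+1)=\bq(t)+\bD(t),\qquad \bD=\mathbf{y}-\mathbf{s}-\mathbf{r}.
\]
The rebalancing rate is $\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_e r_e(t)$.

\subsection{Stability and Capacity Region}
\begin{definition}[Strong Stability]\label{def}
A Markov chain on a countable set is stable if, from every initial state, it enters a positive recurrent class with probability one. A family of algorithms strongly stabilizes the network if, for each $\epsilon>0$, some member makes $\bq(t)$ a stable Markov chain and has rebalancing rate at most $\epsilon$ almost surely.
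\end{definition}
For irreducible chains, this agrees with the definition in \cite{vm}.

Let $\mathcal{C}$ be the set of rate vectors $\vlam$ for which there are path flows $x_p\geq0$, with edge loads $f_e=\sum_{p\ni e}x_p$, such that
\begin{equation}\label{eq:C}
\sum_{p\in P_{ij}}x_p=\lambda_{ij}\ \ \forall i\neq j,\qquad f_e=f_\eb\leq c_e\ \ \forall e .
\end{equation}
This is the capacity region of \cite{vm}. The name reflects a separate converse \cite[Proposition 1]{vm}, which we neither use nor reprove.

\section{Stability of MaxWeight Routing}
We now describe the algorithm, and then state the theorem and the one lemma behind it.

\subsection{Routing Algorithm}
Fix $M>c_{\max}$, $0<\delta\leq1$ and $\alpha>1$. The further condition $\delta<M$ in \cite{vm} is then automatic. For $\bv\in\mathbb{R}^E$, define
\begin{equation}\label{eq:w}
w_e(\bv)=v_e-v_\eb+\kappa_e(v_e+v_\eb),\qquad \kappa_e=\frac{\delta}{2\alpha c_e}.
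\end{equation}
Let $I_e=\mathbbm{1}_{q_e>M}$. Let $\xi_e(t)$ be independent Bernoulli variables of mean $\delta$, independent of the demands.

\begin{algorithm}
\caption{Routing Algorithm of \cite{vm}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\bq(t)$, $\mathbf{a}(t)$
\STATE \textbf{Routing:} For each $i\neq j$, send all of $a_{ij}(t)$ along a path $p\in P_{ij}$ that minimizes $\sum_{e\in p}w_e(\bq(t))$. Break ties by any fixed rule.
\STATE \textbf{Rebalancing:} For each $e$, set $r_e(t)=\xi_e(t)I_e(t)$.
\end{algorithmic}
\end{algorithm}

Since $I_e=1$ forces $q_e\geq c_e+1$, no queue becomes negative. Hence $\bq(t)$ is a Markov chain on $\mathbb{Z}_+^E$.

\subsection{Stability and the Backlog Bound}
\begin{theorem}\label{thm}
Let $\vlam\in\mathcal{C}$, and run Algorithm~\ref{alg} with $M>c_{\max}$, $0<\delta\leq1$ and $\alpha>1$.
\begin{enumerate}
\item[(i)] The chain $\bq(t)$ is stable in the sense of Definition~\ref{def}. In particular, it is positive recurrent on any closed set of states on which it is irreducible.
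\item[(ii)] The rebalancing rate is at most $\delta|E|$ almost surely. Hence this family of algorithms strongly stabilizes the network.
\item[(iii)] Under every stationary distribution,
\begin{align}
\sum_e\Ex[q_e]\leq{}&\Big(6\Gamma+\frac32\sum_e c_e^2\Big)\frac{\alpha c_{\max}}{\delta^2}\nonumber\\*
&+(6+4M)|E|\frac{\alpha c_{\max}}{\delta}+\frac{c_{\max}}{c_{\min}}|E|M,\label{eq:new}
\end{align}
where $\Gamma=\sum_e\Var[y_e]\leq L(\sigma^2+\Lambda^2)$.
\end{enumerate}
\end{theorem}

For comparison, the inequality printed in \cite[Theorem 1]{vm} is
\begin{align}
\sum_e\Ex[q_e]\leq{}&\Big(12|E|\sigma^2+2\sum_e c_e^2\Big)\frac{\alpha c_{\max}}{\delta^2}\nonumber\\*
&+(12+4M)|E|\frac{\alpha c_{\max}}{\delta}+\frac{c_{\max}}{c_{\min}}|E|M.\label{eq:old}
\end{align}
Its derivation uses the estimate $\Var[y_e]\leq\sigma^2$. When that estimate holds, or merely $\Gamma\leq2|E|\sigma^2$, the bound \eqref{eq:new} implies \eqref{eq:old} term by term. One such case is when each pair has a single valid path, since $y_e$ is then a sum of a fixed set of independent demands. In every case, $L\leq|E|$ shows that \eqref{eq:old} holds with $\sigma^2=\Var[A]$ replaced by $\Ex[A^2]=\sigma^2+\Lambda^2$. Section~\ref{sec:ex} shows that a correction is unavoidable.

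The proof uses the bilinear form $\ip{\bu}{\bv}=\sum_e w_e(\bu)v_e$. Averaging the terms of $e$ and $\eb$ gives
\begin{align}
\ip{\bu}{\bv}=\frac12\sum_e\big[&(u_e-u_\eb)(v_e-v_\eb)\nonumber\\*
&+\kappa_e(u_e+u_\eb)(v_e+v_\eb)\big],\label{eq:form}
\end{align}
so the form is symmetric. The routing rule and the hypothesis $\vlam\in\mathcal{C}$ enter only through the next lemma.

\begin{lemma}\label{lem}
Under the hypotheses of Theorem~\ref{thm}, every state $\bq$ satisfies
\[
\Ex_{\bq}\ip{\bq}{\bD}\leq\delta M\sum_e(2+\kappa_e)-\delta\sum_e\kappa_eq_e .
\]
\end{lemma}

The complete proofs are in Appendices~\ref{app:thm} and~\ref{app:lem}. Here is an outline.
\begin{proof}[Sketch of the Proofs]
There are three steps.
\begin{itemize}
\item A cheapest path costs no more than an average path. So $\mathbf{y}$ may be replaced by the balanced load $\mathbf{f}$ of \eqref{eq:C}.
\item By symmetry, the coefficient of $q_e$ is the weight of the mean increment. It is at most $\delta(1-I_e)(1+I_\eb)-\delta\kappa_eI_e$, which gives the lemma.
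\item The lemma bounds the drift of $\frac12\ip{\bq}{\bq}$. One sum over time gives both stability and the backlog bound.\qedhere
\end{itemize}
\end{proof}

\section{Counterexamples}\label{sec:ex}
This section explains the two differences between Theorem~\ref{thm} and the original statement. It plays no part in the proof of the theorem. Both examples satisfy the following assumption, which is made in \cite{vm} and which Theorem~\ref{thm} does not need.

\begin{assumption}\label{ass}
Each demand $a_{ij}$ takes each of the values $0$ and $1$ with positive probability.
\end{assumption}

In the step marked $\xi$ in the appendix of \cite{vm}, the estimate $\Var[y_e]\leq\sigma^2$ is deduced from $y_e\leq A$. However, domination does not order variances. Even a constant demand produces a fluctuating $y_e$ when the chosen path keeps changing. If many narrow paths take turns receiving one large request, the conclusion itself fails.

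\begin{proposition}\label{prop:bound}
Fix any $M>1$, $0<\delta\leq1$ and $\alpha>1$. There is a network with unit capacities and all simple paths valid, with $\vlam\in\mathcal{C}$ and demands satisfying Assumption~\ref{ass}, in which \eqref{eq:old} fails under every stationary distribution.
\end{proposition}

The purpose of Assumption~\ref{ass} in \cite{vm} is to make the chain irreducible on the states reachable from $\mathbf{0}$. For general sets of valid paths, it does not suffice.

\begin{proposition}\label{prop:red}
There is a three node network with unit capacities and restricted path sets, with $\vlam\in\mathcal{C}$ and demands satisfying Assumption~\ref{ass}, in which the state $\mathbf{0}$ is transient under Algorithm~\ref{alg}.
\end{proposition}

The two constructions are in Appendices~\ref{app:bound} and~\ref{app:red}.

\section{Conclusion and Future Work}
We proved that the algorithm of Varma and Maguluri is stable on the whole capacity region, with rebalancing rate at most $\delta|E|$ and mean backlog $O(1/\delta^2)$. The proof consists of a comparison with a static routing, a factorization and a telescoping sum. We also corrected the explicit backlog bound and removed the reliance on irreducibility.

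We have not determined whether the order $1/\delta^2$ is attained on some fixed network, or whether Assumption~\ref{ass} gives irreducibility when all paths are valid.

\appendix
\subsection{Proof of Theorem \ref{thm}}\label{app:thm}
We use two textbook facts about countable Markov chains \cite[Part I]{chung}.
\begin{enumerate}
\item[(a)] If a state is not positive recurrent, then the probability of being in it at time $t$ tends to $0$, from any initial state.
\item[(b)] If the chain starts in a positive recurrent class, its time-averaged laws converge in total variation to the stationary distribution of that class. Every stationary distribution is a mixture of these.
\end{enumerate}

\begin{proof}
Let $\Phi(\bv)=\frac12\ip{\bv}{\bv}$. By \eqref{eq:form} and $0<\kappa_e\leq1$, we have $0\leq\Phi(\bv)\leq\sum_e v_e^2$. Since $\Phi(\bq+\bD)-\Phi(\bq)=\ip{\bq}{\bD}+\Phi(\bD)$, Lemma~\ref{lem} gives
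\[
\Ex_{\bq}[\Phi(\bq+\bD)]-\Phi(\bq)\leq h(\bq)-g(\bq),
\]
where
\begin{align*}
g(\bq)&=\delta\sum_e\kappa_eq_e,\\
h(\bq)&=\delta M\sum_e(2+\kappa_e)+\sum_e\Ex_{\bq}[\Delta_e^2].
\end{align*}
As $|\Delta_e|\leq A+c_e+1$, the function $h$ is bounded by a constant $H$. For the same reason, $\bq(t)$ has finite second moments from any fixed initial state. Summing over $t<T$ and using $\Phi\geq0$, we get
\begin{equation}\label{eq:sum}
\frac1T\sum_{t<T}\Ex[g(\bq(t))]\leq\frac{\Phi(\bq(0))}{T}+\frac1T\sum_{t<T}\Ex[h(\bq(t))].
\end{equation}

(i) Let $R$ be the set of positive recurrent states, and let $\theta$ be the probability that the chain never enters $R$. By Markov's inequality, for all $t$ and all $n>0$,
\[
\theta\leq\Prob\big[\bq(t)\notin R,\ g(\bq(t))\leq n\big]+\frac{\Ex[g(\bq(t))]}{n}.
\]
The set $\{g\leq n\}$ is finite, so the first term tends to $0$ as $t\to\infty$, by (a). Averaging over $t$ and using \eqref{eq:sum} gives $\theta\leq H/n$. As $n$ is arbitrary, $\theta=0$.

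(ii) Since $r_e(t)\leq\xi_e(t)$, the strong law of large numbers bounds the rate by $\delta|E|$. Given $\epsilon>0$, take $\delta=\min\{1,\epsilon/|E|\}$.

(iii) Start the chain in a positive recurrent class and let $T\to\infty$ in \eqref{eq:sum}. By (b), Fatou's lemma and the boundedness of $h$, we get $\Ex[g]\leq\Ex[h]$ under the stationary distribution of that class. By taking mixtures, this holds under every stationary distribution.

In particular, $\Ex[q_e]$ is finite in steady state, so $\Ex[\Delta_e]=0$. Since $0\leq s_e\leq c_e$ and $\Ex[r_e^2]\leq\delta$,
\[
\Ex[\Delta_e^2]=\Var[y_e-s_e-r_e]\leq3\Big(\Var[y_e]+\frac{c_e^2}{4}+\delta\Big).
\]
The inequality $\Ex[g]\leq\Ex[h]$ therefore implies
\begin{align*}
\frac{\delta^2}{2\alpha c_{\max}}\sum_e\Ex[q_e]\leq{}&\delta M|E|\Big(2+\frac{\delta}{2\alpha c_{\min}}\Big)\\*
&+3\Gamma+\frac34\sum_ec_e^2+3\delta|E|,
\end{align*}
which is \eqref{eq:new}. Finally, \eqref{eq:y} gives $\sum_ey_e^2\leq LA^2$, and so $\Gamma\leq L(\sigma^2+\Lambda^2)$.
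\end{proof}

\subsection{Proof of Lemma \ref{lem}}\label{app:lem}
\begin{proof}
Take $x_p$ and $\mathbf{f}$ as in \eqref{eq:C}. A minimum is at most a weighted average, so
\begin{align*}
\Ex_{\bq}\ip{\bq}{\mathbf{y}}&=\sum_{ij}\lambda_{ij}\min_{p\in P_{ij}}\sum_{e\in p}w_e(\bq)\\*
&\leq\sum_px_p\sum_{e\in p}w_e(\bq)=\ip{\bq}{\mathbf{f}}.
\end{align*}
Put $\bv=\mathbf{f}-\mathbf{s}-\delta\mathbf{I}$, where $\mathbf{I}=(I_e)_{e\in E}$. By $\Ex_{\bq}[\mathbf{r}]=\delta\mathbf{I}$ and the symmetry of the form,
\[
\Ex_{\bq}\ip{\bq}{\bD}\leq\ip{\bq}{\bv}=\sum_eq_e\,w_e(\bv).
\]
The vector $\mathbf{f}-\mathbf{s}$ takes the same value on $e$ and $\eb$. Also $f_e\leq c_e$, and $s_e\geq c_eI_eI_\eb$ by \eqref{eq:s} and $M>c_{\max}$. As $2\kappa_ec_e\leq\delta$, it follows that
\[
w_e(\mathbf{f}-\mathbf{s})=2\kappa_e(f_e-s_e)\leq\delta(1-I_eI_\eb).
\]
Moreover, \eqref{eq:w} gives $w_e(\mathbf{I})\geq I_e-I_\eb+\kappa_eI_e$. Hence
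\begin{align*}
w_e(\bv)/\delta&\leq1-I_eI_\eb-I_e+I_\eb-\kappa_eI_e\\*
&=(1-I_e)(1+I_\eb)-\kappa_eI_e\\*
&\leq(2+\kappa_e)(1-I_e)-\kappa_e .
\end{align*}
Multiply by $\delta q_e$, use $q_e(1-I_e)\leq M$, and sum over $e$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:bound}}\label{app:bound}
\begin{proof}
Take two hubs $u,v$ and $8n$ relays, and join each relay to both hubs by channels of capacity $1$. Then $|E|=32n$. Let each of $a_{uv}$ and $a_{vu}$ take the values $0$, $1$ and $4n$ with probabilities $\eta$, $\eta$ and $1-2\eta$. Let all other demands be Bernoulli with mean $\eta$. Given $n$, choose $0<\eta\leq1/4$ so small that $\eta|V|^2\leq1/2$ and $\sigma^2\leq1$. Assumption~\ref{ass} holds.

Splitting $\lambda_{uv}=\lambda_{vu}\leq4n$ evenly over the relays puts a balanced load of at most $1/2$ on each edge. For every other pair of agents, choose one simple path and use it in both directions. This adds a balanced load of at most $\eta|V|^2\leq1/2$. Thus $\vlam\in\mathcal{C}$, and a stationary distribution exists by Theorem~\ref{thm}. The right side of \eqref{eq:old} is at most $Kn$, where
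\[
K=32\Big(\frac{14\alpha}{\delta^2}+\frac{(12+4M)\alpha}{\delta}+M\Big)
\]
does not depend on $n$.

Start the chain in any stationary distribution. Let $N$ be the number of slots $t<n$ with $a_{uv}(t)=4n$. Each of these $N$ requests is added whole to the first edge of its path. These edges, at most $N$ in number, together receive at least $4nN$ units during the $n$ slots. Each of them loses at most $2n$ units in that time, because $s_e+r_e\leq2$. Hence $\sum_eq_e(n)\geq2nN$, and
\[
\sum_e\Ex[q_e]\geq2n\,\Ex[N]=2(1-2\eta)n^2\geq n^2 .
\]
So \eqref{eq:old} fails for every $n>K$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:red}}\label{app:red}
\begin{proof}
Take a triangle on $\{1,2,3\}$ with unit capacities, and let all demands be Bernoulli with mean $1/2$. The valid paths are the simple paths of the line $1$--$2$--$3$, together with the single edge $(1,3)$. No valid path uses $(3,1)$. Routing everything on the line loads each of its edges by $1$, so $\vlam\in\mathcal{C}$.

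Start from $\mathbf{0}$. With positive probability, the only demand in the first slot is $a_{12}=1$, and the only demand in the second is $a_{13}=1$. The second request finds positive weight on the path through $2$ and zero weight on $(1,3)$. It therefore takes that edge, and $q_{(1,3)}$ becomes $1$.

This queue is never served off-chain, because $q_{(3,1)}$ is always $0$. It is rebalanced, one unit at a time, only when it exceeds $M>1$. So it never empties, and $\mathbf{0}$ is transient.
\end{proof}
\end{document}
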